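# Contextual Two-Point Bandits with an Unknown Action Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual bandits with two-point feedback, a learner that knows which actions have similar losses can compare them with low variance. We determine what it costs not to know this. For $K$ actions, $e^H$ policies and any profile of covering numbers, we find the minimax regret up to logarithmic factors when the learner is given the profile but not the metric. If the hidden dimension is at most one, the rate is $\sqrt{T(H+K)}$, in place of the usual $\sqrt{THK}$. If the actions form $m\le\sqrt H$ hidden classes, the price of ignorance is an additive $m\sqrt{KT}$. For nonparametric policies with entropy exponent $p$ and a $D$-dimensional action space, losses with a hidden dimension $d\ge1$ allow us to replace the exponent $D+p$ of Eldowa and Gaillard by $\max\{d+p,\,D+2d\}$.

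## 1. Introduction

A second action helps a bandit learner because the losses of similar actions nearly cancel. Eldowa and Gaillard (2026) used this to compete with large classes of policies, through an algorithm built from a known metric on the actions. They remark that one may take the metric induced by the losses themselves. That is the smallest valid metric, so it gives the best covering numbers. For a catalogue of ads or routes, however, it is not available in advance.

Learning it is delicate in the contextual problem. An action can imitate its neighbours almost all the time, and differ from them only in the rare contexts where the best policy uses it. Looking for such actions costs regret.

**Setting.** The action set $\mathcal A$ has $K\ge2$ elements; Section 4 treats infinite sets. An oblivious environment fixes contexts $x_t$ and losses $\ell_t:\mathcal A\to\mathbb R$ for $T\ge2$ rounds. After seeing $x_t$, the learner plays $A_{t,1},A_{t,2}$ and observes $Z_t=\ell_t(A_{t,1})-\ell_t(A_{t,2})$. Its regret against a policy class $\Pi$ is
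$$R_T=\mathbb E\sum_{t=1}^T\frac{\ell_t(A_{t,1})+\ell_t(A_{t,2})}2-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi(x_t)).$$
The losses induce the pseudometric
$$\rho(a,b)=\max_t|\ell_t(a)-\ell_t(b)|.$$
The learner does not know $\rho$. It knows only a *profile* $1=N_0\le N_1\le\dots\le K$, with the promise that $\mathcal A$ splits into at most $N_l$ cells of $\rho$-diameter at most $r_l:=2^{-l}$.

We ask how much of the benefit of two-point feedback survives when the metric must be learned together with the policy.

**Contributions.**

- *A generic algorithm and regret bound (Section 2).* Up to logarithms, we recover the known-metric chaining bound at an additive cost of $\sqrt{KT}\sum_l r_lN_l$. This cost does not depend on the policy class, and no doubling assumption is needed.
- *The minimax rate (Section 3).* For classes with $\ln|\Pi|\le H$, we prove matching upper and lower bounds for every profile with $N_1\ge3$. The additive cost has critical dimension one, whereas the known-metric rate has critical dimension two; see Table 1.
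- *A faster nonparametric rate (Section 4).* A hidden dimension $1\le d<D$ improves the rate of Eldowa and Gaillard polynomially whenever $p>2d$. When $p\ge D+d$, we obtain the rate their result gives for a known $d$-dimensional action space.

| Metric | $m$ classes of identical actions | Dimension $d$ | Reference |
|---|---|---|---|
| Ignored | $\sqrt{KTH}$ | $\sqrt{KTH}$ | Auer et al. (2002) |
| Known | $\sqrt{mTH}$ | $K^{(\frac12-\frac1d)_+}\sqrt{TH}$ | Eldowa and Gaillard (2026) |
| Unknown | $\sqrt{mTH}+(m\wedge\sqrt H)\sqrt{KT}$ | $K^{(\frac12-\frac1d)_+}\sqrt{TH}+(K\wedge\sqrt H)^{(1-\frac1d)_+}\sqrt{KT}$ | **Theorem 4** |

*Table 1. Regret up to logarithms, for $T\ge KH$, $H\gtrsim\ln T$ and $3\le m\le K$. The last row is minimax optimal.*

**Relation to previous work.**

- *Two-point feedback with known structure.* The closest works are Eldowa and Gaillard (2026) and the non-contextual paper of Eldowa et al. (2026). We use their method of sampling and importance-weighting pairs, and a nested entropy as in Martin et al. (2022). Zuo (2026) and Dai et al. (2026) use a second query to exploit a known ordering of experts or prices.
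- *Unknown structure.* With full information, Gofer et al. (2013) and Cohen and Mannor (2017) adapt to unknown similarities between experts. The latter build a packing online, as we do. Wanigasekara and Yu (2019) learn an unknown action metric in a stochastic contextual model. In adversarial bandits, one observation does not allow adaptation even to a small loss range (Gerchinovitz and Lattimore, 2016), while two do (Thune and Seldin, 2018). We know of no earlier adversarial bound that exploits unknown covering numbers of the actions and depends logarithmically on the number of policies.
- *Tools.* We use ball growing (Awerbuch, 1985), greedy spanners (Althöfer et al., 1993) and the binary blocks of Bentley and Saxe (1980). Our bonus for under-explored policies is in the spirit of implicit exploration (Kocák et al., 2014). The lower bound combines rarely rewarded policies (Wei et al., 2020; Erez et al., 2024) with the standard probabilistic construction of pseudorandom sets (Vadhan, 2012).

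**Notation.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and $\lambda=\lceil\log_2(2KT)\rceil$. The symbol $\tilde O$ hides a universal constant times a fixed power of $\lambda$. The map $\operatorname{clip}_\sigma$ is the projection onto $[-\sigma,\sigma]$.

## 2. A Generic Result

The algorithm competes with a finite set $\mathcal F$ of policies and uses $L$ levels, where $0\le L\le\log_2T$.

**Assumption 1.** For each $f\in\mathcal F$ and $l\in[L]$, the learner is given a policy $f_l$ with $\rho(f_l(x),f(x))\le r_l$ for all $x$.

The choice $f_l=f$ is always valid and requires no knowledge of $\rho$. Coarser choices give chaining when some upper bound on $\rho$ is known.

Let $f_0$ be one fixed constant policy and let $f_{L+1}=f$. For $l\in[L+1]$, let $H_l\ge1$ bound the logarithm of the number of distinct pairs $(f_{l-1},f_l)$. The promise is ignored beyond level $L$, so in this section and Appendix A we set $N_{L+1}=K$. The parameters are
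$$\epsilon=\sqrt{K/T}\sum_{l=1}^Lr_lN_l,\qquad \gamma_l=\epsilon/r_l,\qquad h_l=24\lambda(L+1-l),$$
$$\Gamma=576\lambda^3,\qquad \sigma_l=2\Gamma r_{l-1},\qquad \eta_l=r_l^{-1}\max\Big\{\sqrt{H_l/(TN_l)},\ H_l/T\Big\}.$$

### 2.1 Learning the geometry of the action set

We maintain graphs $G_0\supseteq G_1\supseteq\dots\supseteq G_L$ on $\mathcal A$, where $G_0$ is complete. An edge of $G_l$ means that its endpoints are currently treated as close at scale $r_l$. Every action is adjacent to itself, and $B_l(a,h)$ denotes the set of actions within $h$ hops of $a$ in $G_l$.

**Landmarks.** Each level $l\in[L]$ has a list of *landmarks*, initially empty. A landmark $u\in\mathcal A$ has a *core* $C_l(u)$ and a *halo* $C_l^+(u)\supseteq C_l(u)$. Both only shrink. At the start of each round we *refresh* the levels $l=1,\dots,L$ in order:

1. Intersect each core $C_l(u)$ with $B_{l-1}(u,1)$, and each halo $C_l^+(u)$ with $B_{l-1}(u,2)$.
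2. While some action $u$ lies in no core, append it to the list, with core $B_{l-1}(u,1)$ and halo $B_{l-1}(u,2)$.
3. Let $G_l$ consist of the edges of $G_{l-1}$ whose endpoints share a level-$l$ halo.

**Probes.** A *level-$l$ probe* plays a pair $(a,u)$, where $u$ is a landmark and $a\in C_l^+(u)$. If $|Z_t|>r_l$, we delete $a$ from $C_l(u)$. Once $4\lambda$ level-$l$ probes of this pair have returned $|Z_t|>2r_l$, we also delete $a$ from $C_l^+(u)$. The gap between these two rules keeps truly close actions together.

**Funding.** A fine-scale probe is cheap only if it replaces a play with a similar loss. We therefore pay for probes with nearby probability mass.

Given a distribution $w_t$ on $\mathcal F$, each action $a$ has a level-$l$ budget $\mu_l(a)=w_t\{f:f_l(x_t)=a\}$. The $i$-th most recent landmark has demand $\gamma_l/(\lambda i)$. The demands sum to at most $\gamma_l$.

In turn, each landmark $u$ collects as much of its demand as it can from the remaining budgets in $B_{l-1}(u,h_l)$. It is *active* if its demand is met in full. Let $\alpha_l(a,u)$ be the amount that an active $u$ collects from $a$, and set $\alpha_l(a,u)=0$ for inactive $u$.

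A policy $f$ is *$l$-poor* if $B_{l-1}(f_l(x_t),h_l)$ contains an inactive level-$l$ landmark. In that case the budget of $f_l(x_t)$ has been exhausted. Hence
$$w_t\{f:f\text{ is }l\text{-poor}\}\le\gamma_l.\tag{1}$$

### 2.2 Algorithm and regret upper bound

Policies share observations through labels. For $0\le l\le L$, fix a maximal set of pairwise non-adjacent actions in $G_l$, and assign every action to an adjacent member of this set. Let $v_l(f)$ be the member assigned to $f_l(x_t)$, and let $v_{L+1}(f)=f(x_t)$.

The number of pairs $(v_{l-1},v_l)$ could be as large as $N_{l-1}N_l$. The next lemma lets us avoid this product.

**Lemma 2.** *The edges of a graph on $n\le2K$ vertices can be partitioned into connected subgraphs, called pieces, each of radius at most $\lambda$, whose vertex counts sum to at most $2n$.*

For $l\in[L+1]$, apply the lemma to the bipartite graph with edges $(v_{l-1}(f),v_l(f))$, $f\in\mathcal F$. Let $z_l(f)$ be the piece containing the edge of $f$. Write
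$$(g_0,g_1,\dots,g_{2L+2})=(v_0,z_1,v_1,\dots,z_{L+1},v_{L+1}).$$
Finally, let $[f]_i$ be the set of policies that agree with $f$ on both $g_{i-1}$ and $g_i$.

> **Algorithm 1: Landmark FTRL with two-point feedback.** For $t=1,\dots,T$:
>
> 1. Let $w_t$ minimize $\langle w,\sum_{s<t}y_s\rangle-\sum_{l=1}^{L+1}\operatorname{Ent}(w^{(l)})/\eta_l$ over distributions on $\mathcal F$. Here $w^{(l)}$ is the law of $(f_{l-1},f_l)$ under $w$, and $\operatorname{Ent}$ is Shannon entropy.
> 2. Refresh the graphs, observe $x_t$, and compute the funding and the labels.
> 3. Independently draw $F\sim w_t$, a uniform $I\in[2L+2]$, and a fair coin. Put $l=\lceil I/2\rceil$.
> 4. *On heads,* draw $F'$ and $F''$ independently from $w_t$, conditioned on $g_I(F')=g_I(F)$ and $g_{I-1}(F'')=g_{I-1}(F)$. Play $(F'(x_t),F''(x_t))$.
> 5. *On tails,* if $l\le L$, select landmark $u$ with probability $\alpha_l(F_l(x_t),u)/\mu_l(F_l(x_t))$, and draw $a\in\mathcal A$ uniformly. If a landmark is selected and $a\in C_l^+(u)$, probe $(a,u)$ at level $l$. In all other cases play $F(x_t)$ twice.
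> 6. For $i\in[2L+2]$, set
> $$\hat y_{t,i}(f)=\mathbb 1\{\text{heads},\,I=i,\,F\in[f]_i\}\,\frac{4L+4}{w_t([f]_i)}\big(\operatorname{clip}_{\sigma_l}(Z_t)+\sigma_l\big).$$
> 7. Set $y_t=\sum_{j=1}^{L+1}y_{t,j}$, where
> $$y_{t,j}(f)=\hat y_{t,2j-1}(f)+\hat y_{t,2j}(f)+4\lambda\Gamma r_j\,\mathbb 1\{j\le L,\ f\text{ is not }j\text{-poor}\}.$$

The entropy at level $L+1$ ensures that $w_t$ has full support.

**Theorem 3.** *Under Assumption 1, the regret of Algorithm 1 against $\mathcal F$ satisfies*
$$R_T=\tilde O\Bigg(\sum_{l=1}^{L+1}r_l\Big(T\wedge\sqrt{N_lH_lT}\Big)+\sqrt{KT}\sum_{l=1}^Lr_lN_l\Bigg).$$

The proof is in Appendix A. Its main step bounds the number of rounds in which $G_l$ is seriously wrong about *any* action whose nearby landmarks are active.

There are $N_l^2$ pairs of a true cell and a landmark, and clearing one can take $KN_l/\gamma_l$ rounds. Counting them separately would give $KN_l^3/\gamma_l$ rounds. We show that every serious error also appears on a sparse spanner of these pairs, which saves a factor $N_l$. The next section shows that no further polynomial saving is possible.

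## 3. The Minimax Rate

Let $R^*$ be the minimax regret for the given profile, maximized over context sets and classes with $\ln|\Pi|\le H$. Define
$$\Phi=\max_{l\ge1}\ r_l\min\Big\{T,\ \sqrt{KTH},\ \sqrt{N_lTH}+N_l\sqrt{KT}\Big\}.$$

**Theorem 4.** *There is a universal constant $c$ such that, whenever $N_1\ge3$, $T\ge cK$ and $H\ge c\ln T$,*
$$\Omega\big(\Phi/\sqrt{\ln T}\big)\le R^*\le\tilde O(\Phi).$$

For $T\ge KH$, the minimum in $\Phi$ is of order $\sqrt{N_lTH}+(N_l\wedge\sqrt H)\sqrt{KT}$. Taking $N_l=m$, or $N_l=K\wedge\lceil3\cdot2^{ld}\rceil$, gives the last row of Table 1.

One might expect an unknown partition into $m$ classes to add its description length $K\ln m$ to $H$. That would predict a price of about $\sqrt{mKT}$. The true price is larger by a factor $\sqrt m$, and this is why the critical dimension drops from two to one.

**Proposition 5.** *There is a universal constant $c$ with the following property. For $m\ge1$, $K\ge m+1$ and $T\ge cKm^2$, there is a class with $\ln|\Pi|\le cm^2\ln T$ against which every learner has regret at least $m\sqrt{KT}/c$ on some sequence of losses in $[0,1]$. In that sequence the actions form at most $2m+1$ classes with identical losses. This holds even if both played losses are observed.*

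Both results are proved in Appendix B. We also show there that the second point is essential: with one-point feedback, three hidden classes already force regret $\Omega(\sqrt{KTH/\ln T})$ for $T\ge KH$.

## 4. A Faster Rate for Nonparametric Policies

Now take the setting of Eldowa and Gaillard (2026). The action set has a known metric $\rho_0$ of diameter at most one, with covering numbers $O(r^{-D})$. The losses are $1$-Lipschitz for $\rho_0$, and $\Pi$ has metric entropy $O(r^{-p})$ in the associated supremum metric. For finite doubling dimension and $D+p>2$, their regret bound is $O(T^{1-1/(D+p)})$.

Suppose also that the induced pseudometric $\rho$ has a known profile $N_l=O(2^{ld})$, with $d\ge1$. This holds, for example, if $\ell_t=\tilde\ell_t\circ\varphi$, where $\varphi:\mathcal A\to[0,1]^d$ is an arbitrary unknown feature map and each $\tilde\ell_t$ is $1$-Lipschitz.

**Corollary 6.** *Let $\kappa=\max\{d+p,\ D+2d\}$. Algorithm 1, run on a discretization, has regret $T^{1-1/\kappa}$ up to logarithmic factors and the constants in the assumptions above.*

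For instance, with $D=10$, $d=1$ and $p=11$, the rate improves from $T^{20/21}$ to $T^{11/12}$. The proof is in Appendix C. Unlike Theorem 4, this corollary is only an upper bound. We do not know whether its term $D+2d$ is optimal.

## Appendix A. Analysis of Algorithm 1

We write $\mathbb E_t$ for expectation given the past.

An *accident* occurs when a probe deletes some $b$ from $C_l^+(u)$ while $C_l(u)$ still contains an action $a\ne b$ with $\rho(a,b)\le r_l$. A round is *sound* if no accident has occurred before it. The sound rounds form an initial segment, and soundness is determined by the past.

**Lemma 7.** *The probability of an accident is at most $1/T$. In every sound round and for every $l\le L$:*

1. *actions at $\rho$-distance at most $r_l$ are adjacent in $G_l$;*
2. *there are at most $N_l$ level-$l$ landmarks, and $v_l$ takes at most $N_l$ values.*

*Proof.* Fix $l,u,a,b$ as in the definition. Consider a round in which $a\in C_l(u)$ and $|\ell_t(b)-\ell_t(u)|>2r_l$. A level-$l$ probe of $(a,u)$ is at least as likely as one of $(b,u)$, and it would remove $a$ from the core permanently. An accident requires $4\lambda$ such probes of $(b,u)$ before one of $(a,u)$. This has probability at most $2^{-4\lambda}$, and $LK^32^{-4\lambda}\le1/T$.

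We prove the first claim by induction on $l$, for all sound rounds together. It is trivial for $l=0$. Let $\rho(a,b)\le r_l$ and choose $u$ with $a\in C_l(u)$. Since cores only shrink, $a$ has belonged to $B_{l-1}(u,1)$ in every round since $u$ was appended. By induction, $b$ has belonged to $B_{l-1}(u,2)$ in all these rounds. No accident has occurred, so $b\in C_l^+(u)$. Thus $a$ and $b$ share a halo and are adjacent in $G_{l-1}$, as required.

When a landmark $v$ is appended, it lies outside the core of each older landmark $u$. Either a probe found a difference above $r_l$, or $u$ and $v$ were non-adjacent in $G_{l-1}$ at some time. In both cases $\rho(u,v)>r_l$. Distinct values of $v_l$ are also more than $r_l$ apart, by the first claim. Any such set has at most one member in each cell. ∎

An action $a$ is *$l$-watched* if all level-$l$ landmarks in $B_{l-1}(a,8\lambda)$ are active. A sound round $t$ is *$l$-bad* if some $l$-watched action $a$ has a neighbour $b$ in $G_l$ with $|\ell_t(a)-\ell_t(b)|>12\lambda r_l$.

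**Lemma 8.** *With probability at least $1-1/T$, for every $l\in[L]$ there are at most $576\lambda^4KN_l^2/\gamma_l$ rounds that are $l$-bad.*

*Proof.* Fix $l$ and number its landmarks in order of creation. A *block* is an index set of the form $J=\{i2^k+1,\dots,(i+1)2^k\}$. When there are $s$ landmarks, the binary expansion of $s$ partitions $[s]$ into consecutive blocks of strictly decreasing size. Call these blocks *current*.

A landmark $u$ in a current block $J$ is among the $2|J|$ most recent. If it is active, each pair $(a,u)$ with $a\in C_l^+(u)$ is therefore probed at level $l$ with probability at least
$$\beta_J=\frac{\gamma_l}{4\lambda^2K|J|}.$$

*Step 1: each pair is exposed only a limited number of times.* A round *exposes* $(a,u,J)$ if $J$ is current, $u\in J$ is active, $a\in C_l^+(u)$ and $|\ell_t(a)-\ell_t(u)|>2r_l$. This is determined by the past, and it is possible only if $\beta_J\le1$. Exposures stop once the pair has been probed in $4\lambda$ of them.

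By a Chernoff bound, there are more than $\lceil32\lambda/\beta_J\rceil$ exposures with probability at most $e^{-12\lambda}$. There are at most $LK^2\lambda$ choices of level, action, landmark index and block. So, with probability at least $1-1/T$, every triple has at most $36\lambda/\beta_J$ exposures. The rest of the argument is deterministic on this event.

*Step 2: a spanner for each block.* Fix a partition of $\mathcal A$ into at most $N_l$ cells of diameter at most $r_l$. Fix a block $J$ and consider only the sound rounds in which it is current.

Form a bipartite graph between the cells and the landmarks of $J$. The edge $(P,u)$ is *alive* while $P\cap C_l^+(u)\ne\emptyset$. Edges can die but cannot revive. For each edge that is ever alive, choose a *witness* in $P\cap C_l^+(u)$ at its last alive round. The witness lies in the halo whenever the edge is alive.

Process these edges from the last to die to the first. Keep an edge unless its endpoints are already joined by a path of at most $2\lambda$ kept edges. At any time, the endpoints of an alive edge are then joined by a path of at most $2\lambda$ alive kept edges.

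The kept graph has no cycle of length at most $2\lambda+1$, so its pieces under Lemma 2 are trees. It therefore has at most $2(N_l+|J|)\le4N_l$ edges.

*Step 3: every bad round exposes a kept edge.* Let $a,b$ make the round bad, and let $u$ be a landmark whose halo contains both. One of them, call it $a'$, satisfies $|\ell_t(a')-\ell_t(u)|>6\lambda r_l$. In the current block $J$ containing $u$, take a path of at most $2\lambda$ alive kept edges from $u$ to the cell of $a'$.

Using the witnesses, turn this path into a walk from $u$ to $a'$. It has at most $2\lambda$ steps within cells and at most $2\lambda$ steps between a witness and its landmark. In $G_{l-1}$, these steps have length at most one and two respectively. Since $a\in B_{l-1}(u,2)$, all landmarks on the walk are within $2+6\lambda\le8\lambda$ hops of $a$. They are therefore active.

The steps within cells change $\ell_t$ by at most $2\lambda r_l$ in total. Hence some witness differs from its landmark by more than $2r_l$, and that triple is exposed.

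*Step 4: counting.* All relevant blocks lie in $[N_l]$, so their sizes sum to at most $\lambda N_l$. The number of bad rounds is at most
$$\sum_J4N_l\cdot\frac{36\lambda}{\beta_J}\le\frac{576\lambda^4KN_l^2}{\gamma_l}.\qquad∎$$

Define
$$\mathrm{poor}_t(f)=\sum_{l=1}^Lr_l\mathbb 1\{f\text{ is }l\text{-poor}\},\qquad \mathrm{bad}_t=\sum_{l=1}^Lr_l\mathbb 1\{t\text{ is }l\text{-bad}\},$$
and let $e_t(f)=\mathrm{poor}_t(f)+\mathrm{bad}_t$. From (1), Lemma 8 and the choice of $\epsilon$,
$$\langle w_t,\mathrm{poor}_t\rangle\le L\epsilon,\qquad \mathbb E\sum_t\mathrm{bad}_t\le1+576\lambda^4\epsilon T.\tag{2}$$

**Lemma 9.** *In a sound round, let $0\le l\le L$, $f\in\mathcal F$ and $b\in B_l(f(x_t),\,h_{l+1}+12\lambda)$. Then*
$$|\ell_t(b)-\ell_t(f(x_t))|\le\Gamma\,(r_l+e_t(f)).$$

*Proof.* Let $j$ be the largest level in $[l]$ such that $f$ is not $j$-poor and the round is not $j$-bad. Set $j=0$ if there is none. Then $r_j\le r_l+2e_t(f)$. If $j=0$, the difference is at most $1=r_0$ and we are done.

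Otherwise take a shortest path from $f(x_t)$ to $b$ in $G_l\subseteq G_j\subseteq G_{j-1}$. By Lemma 7, $f_j(x_t)$ is adjacent to $f(x_t)$ in $G_j$. Moreover,
$$1+(h_{l+1}+12\lambda)+8\lambda\le h_l\le h_j.$$
Since $f$ is not $j$-poor, every vertex of the path is $j$-watched. The path has at most $24\lambda^2$ edges, and each changes the loss by at most $12\lambda r_j$. The total is at most $\Gamma r_j/2$. ∎

**Lemma 10.** *In a sound round there is a number $\zeta_t$, independent of $f$, such that*
$$\Big|\mathbb E_t\sum_i\hat y_{t,i}(f)-\ell_t(f(x_t))-\zeta_t\Big|\le4\lambda\Gamma\,e_t(f)\quad\text{for all }f\in\mathcal F.$$
*Moreover, $y_{t,l}\ge0$, $\ \mathbb E_t\langle w_t,y_{t,l}\rangle=\tilde O(r_l)$ and $\mathbb E_t\langle w_t,y_{t,l}^2\rangle=\tilde O(r_l^2N_l)$.*

*Proof.* Let $l\in[L+1]$. If two policies share $v_{l-1}$ or $v_l$, their actions at $x_t$ are within four hops in $G_{l-1}$, by Assumption 1 and Lemma 7. If they share $z_l$, their edges in that piece are joined by a path of at most $2\lambda$ edges. Consecutive edges share a label, so their actions are within $4(2\lambda+1)\le12\lambda$ hops.

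Fix $f$. Draw independent actions $b_0,\dots,b_{2L+2}$, where $b_i$ is the action at $x_t$ of a policy drawn from $w_t$ conditioned on $g_i=g_i(f)$. With $l=\lceil i/2\rceil$, the sampling rule gives
$$\mathbb E_t\hat y_{t,i}(f)=\sigma_l+\mathbb E\operatorname{clip}_{\sigma_l}\big(\ell_t(b_i)-\ell_t(b_{i-1})\big).$$
Lemma 9 at level $l-1$ gives $|\ell_t(b_i)-\ell_t(b_{i-1})|\le\sigma_l+2\Gamma e_t(f)$. Clipping thus changes each of the at most $2\lambda$ terms by at most $2\Gamma e_t(f)$.

Without clipping, the sum telescopes. Since $b_{2L+2}=f(x_t)$ and the law of $b_0$ does not depend on $f$, the first claim follows. The same identity gives the bound on the first moment.

By Lemmas 2 and 7, there are at most $2(N_{l-1}+N_l)\le4N_l$ classes $[f]_i$. Each contributes at most $(4L+4)(2\sigma_l)^2$ to $\mathbb E_t\langle w_t,\hat y_{t,i}^2\rangle$. The remaining term of $y_{t,l}$ is at most $4\lambda\Gamma r_l$. This gives the bound on the second moment. ∎

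**Proof of Theorem 3.** Unsound rounds contribute at most $1$ to the regret, by Lemma 7. Fix $f^*\in\mathcal F$ and a sound round, and put $\bar\ell_t=\sum_fw_t(f)\ell_t(f(x_t))$.

*Cost of the plays.* On heads, both $F'$ and $F''$ have marginal law $w_t$, so the expected loss is $\bar\ell_t$.

A level-$l$ probe occurs with probability at most $\gamma_l$. Its two actions lie in $B_{l-1}(F(x_t),h_l+3)$. By Lemma 9, it costs at most $\Gamma(r_{l-1}+e_t(F))$ more than playing $F(x_t)$. By (2), the expected loss of the round is therefore at most
$$\bar\ell_t+\Gamma(3L\epsilon+\mathrm{bad}_t).\tag{3}$$

*Bias.* Up to a constant independent of $f$, we have $y_t(f)=\sum_i\hat y_{t,i}(f)-4\lambda\Gamma\,\mathrm{poor}_t(f)$. At $f^*$, this bonus cancels the term $\mathrm{poor}_t(f^*)$ in Lemma 10. Under $w_t$, both are controlled by (2). Hence
$$\bar\ell_t-\ell_t(f^*(x_t))\le\mathbb E_t\big[\langle w_t,y_t\rangle-y_t(f^*)\big]+8\lambda\Gamma(L\epsilon+\mathrm{bad}_t).\tag{4}$$

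*Summation.* Sum (3) and (4) over the sound rounds, and apply Lemma 11 below, Lemma 10 and (2). This gives
$$R_T=\tilde O\Big(1+\epsilon T+\sum_{l=1}^{L+1}\Big[\frac{H_l}{\eta_l}+T\min\{r_l,\ \eta_lr_l^2N_l\}\Big]\Big).$$
The choices of $\epsilon$ and $\eta_l$ yield the theorem. ∎

### Auxiliary results

**Proof of Lemma 2.** Choose a vertex, and let $V_j$ be the ball of radius $j$ around it. Take the least $j\ge0$ with $|V_{j+1}|\le2|V_j|$. Then $2^j\le n$, so $j+1\le\lambda$. The edges meeting $V_j$ form a piece of radius at most $j+1$, with at most $2|V_j|$ vertices. Delete $V_j$ and repeat on the remaining graph. ∎

The following is the usual analysis of FTRL with a sum of entropies.

**Lemma 11.** *For every $n\le T$ and $f^*\in\mathcal F$,*
$$\sum_{t\le n}\big(\langle w_t,y_t\rangle-y_t(f^*)\big)\le\sum_l\frac{H_l}{\eta_l}+\sum_{t\le n}\sum_l\min\big\{\langle w_t,y_{t,l}\rangle,\ \eta_l\langle w_t,y_{t,l}^2\rangle\big\}.$$

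*Proof.* Let $\Psi_t$ be the objective minimized by $w_t$. The function $y_{t,l}$ depends only on $(f_{l-1},f_l)$. Optimality of $w_t$ and the Gibbs variational formula give
$$\Psi_{t+1}(w_{t+1})-\Psi_t(w_t)\ge\sum_l\Big[\frac{\mathrm{KL}(w_{t+1}^{(l)}\|w_t^{(l)})}{\eta_l}+\langle w_{t+1},y_{t,l}\rangle\Big]\ge\sum_l-\frac{\ln\langle w_t,e^{-\eta_ly_{t,l}}\rangle}{\eta_l}.$$
Since $y_{t,l}\ge0$, each summand on the right is at least $0$ and at least $\langle w_t,y_{t,l}\rangle-\eta_l\langle w_t,y_{t,l}^2\rangle$. Now telescope, using $\Psi_1(w_1)\ge-\sum_lH_l/\eta_l$ and $\Psi_{n+1}(w_{n+1})\le\sum_{t\le n}y_t(f^*)$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 5

Set
$$q=100\big\lceil100\sqrt{T/K}\big\rceil,\qquad\theta=1/q,\qquad k=\lfloor(K-1)/m\rfloor.$$
Then $mk\ge K/2$, $\theta^2T\le10^{-8}K$, $m\theta\le10^{-4}$ and $\theta T\ge\sqrt{KT}/(2\cdot10^4)$. For large enough $c$, we also have $\theta T\ge400m$.

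**A small family of sets that look random.** A *tester* is a deterministic procedure that makes at most $T$ adaptive membership queries to a set $S\subseteq[T]$. It stops no later than its $m$-th positive answer, and then accepts or rejects.

A node of its decision tree is specified by its depth and the positions of at most $m$ positive answers. So the tree has at most $(T+1)^{m+1}$ nodes, and there are at most $(T+2)^{(T+1)^{m+1}}$ testers.

Draw $M$ independent uniform maps $[T]\to[q]$, and let $\mathcal S$ be the multiset of their $qM$ fibres. Compare a uniform member of $\mathcal S$ with a *Bernoulli set*, which contains each round independently with probability $\theta$. By Hoeffding's inequality and a union bound, some choice with $M=O((T+1)^{m+1}\ln T)$ matches the following probabilities to within $0.01$:

- the acceptance probability of every tester;
- the probability that $|S|<\theta T/2$.

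Fix this choice. Then $\ln|\mathcal S|=O(m\ln T)$, and each round lies in a uniform $S\in\mathcal S$ with probability exactly $\theta$. Chebyshev's inequality for the Bernoulli set gives $\Pr(|S|<\theta T/2)\le0.02$.

**The environment.** Let $x_t=t$. Form $m$ groups of $k$ *risky* actions. The remaining actions are *safe* and always have loss $1/2$. Draw the following independently:

- a uniform colour in $[m]$ for every risky action;
- for every round and colour, a coin that makes the colour *lucky* with probability $\theta$;
- for every group $i$, a uniform *special* action $s_i$ in that group and a uniform set $S_i\in\mathcal S$.

The action $s_i$ has loss $0$ on $S_i$ and loss $1$ elsewhere. Every other risky action has loss $0$ when its colour is lucky and loss $1$ otherwise. There are at most $2m+1$ classes of identical actions.

The *planted policy* plays $s_i$ for the least $i$ with $t\in S_i$, and a fixed safe action if there is no such $i$. Let $\Pi$ contain all possible planted policies. Then $\ln|\Pi|=O(m^2\ln T)$.

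By averaging, it suffices to consider a deterministic learner and to bound from below its expected regret $\bar R$ against the planted policy.

**Two regret inequalities.** Let $Q_i$ count the pairs $(t,a)$ such that $a$ belongs to group $i$ and is played in round $t$. Let $Y_i$ count the rounds of $S_i$ in which $s_i$ is not played.

Condition on everything except the coins of round $t$. If $t\notin\bigcup_iS_i$, each risky action played adds at least $1/8$ to the expected regret. If $t\in\bigcup_iS_i$, the expected regret is nonnegative, and it is at least $1/2$ unless a special action of loss $0$ is played. Therefore
$$\mathbb E\sum_iQ_i\le8\bar R+2m\theta T,\qquad \bar R\ge\frac12\Big(\mathbb E\sum_iY_i-m^2\theta^2T\Big).\tag{5}$$
The subtracted term accounts for rounds lying in more than one $S_i$.

We may assume $\bar R\le m\theta T$, since otherwise we are done. With $\bar Q=200\theta T$, Markov's inequality then gives
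$$\frac1m\sum_i\Pr(Q_i>\bar Q)\le0.05.\tag{6}$$

**A special action is rarely found.** Fix $i$ and let $n_0=mq/100$. Say that $s_i$ is *found* if, while the running value of $Q_i$ is at most $\bar Q$, it has been played in $n_0$ rounds or has returned loss $0$ in $m$ rounds.

We compare the real environment with two others. In the *ideal* one, $S_i$ is a Bernoulli set. In the *blank* one, $s_i$ follows its colour like an ordinary risky action.

1. Given all randomness other than $S_i$, the event that $s_i$ is found is decided by a tester. Its real and ideal probabilities therefore differ by at most $0.01$.
2. In the ideal environment, the first $n_0$ plays of $s_i$ return $m$ zeros with probability at most $n_0\theta/m=0.01$. It remains to bound the probability of reaching $n_0$ plays within the budget $\bar Q$.
3. Couple the ideal and blank environments round by round, using the same colours, special actions and sets $S_j$ for $j\ne i$. Their observations have the same law unless $s_i$ is paired with a non-special action of its own colour. In that case the total variation distance is at most $2\theta$. In the ideal environment, the colour of $s_i$ is independent of the transcript and the other colours. The expected number of such pairings among its first $n_0$ plays is thus at most $n_0/m$. The coupling fails during these plays with probability at most $2\theta n_0/m=0.02$.
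4. In the blank environment, the transcript is independent of $s_i$. At most $\bar Q/n_0$ actions of group $i$ reach $n_0$ plays within the budget. So $s_i$ is among them with probability at most $\bar Q/(n_0k)=2\cdot10^4\,\theta^2T/(mk)<0.01$.

Altogether, $s_i$ is found with real probability at most $0.05$.

**Conclusion.** Suppose that $Q_i\le\bar Q$, that $s_i$ is not found, and that $|S_i|\ge\theta T/2$. Then $Y_i\ge\theta T/2-m\ge\theta T/4$. By (6) and the bounds above, these three conditions hold with probability at least $0.8$, on average over $i$. The second inequality in (5) gives
$$\bar R\ge\tfrac12(0.2-m\theta)\,m\theta T=\Omega\big(m\sqrt{KT}\big).\qquad∎$$

**Remark (one-point feedback).** With one action per round, the coupling in step 3 never fails. Take $m=1$, and fix an integer $n\ge1$ with $T\ge cKn$. Allow testers $n$ positive answers, and use $n$ zeros in the definition of "found". Set $q=100\lceil100\sqrt{T/(Kn)}\rceil$ and $n_0=nq/100$. The same proof gives regret $\Omega(\sqrt{KTn})$, with three classes of actions and $\ln|\Pi|=O(n\ln T)$.

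### B.2 Proof of Theorem 4

*Upper bound.* Apply Theorem 3 with $\mathcal F=\Pi$, $f_l=f$ and $H_l=H$. Choose the largest $L\le\log_2T$ such that
$$\sqrt{N_lTH}+N_l\sqrt{KT}\le T\wedge\sqrt{KTH}\quad\text{for all }l\in[L].$$
Each level $l\le L$ contributes at most $\Phi$. The last level contributes $r_{L+1}(T\wedge\sqrt{KTH})$. This is at most $\Phi$ if the displayed inequality fails for the profile at $L+1$. Otherwise $L+1>\log_2T$, and it is at most $1$.

*Lower bound.* Fix $l\ge1$ and write $N=N_l$. Take any losses in $[0,1]$ with at most $N$ classes of identical actions. After multiplication by $r_l$, they satisfy the whole profile. The minimum in the definition of $\Phi$ is at most
$$\big(T\wedge\sqrt{NTH}\big)+\sqrt{KT}\,\min\big\{N,\sqrt H,\sqrt{T/K}\big\}.$$
It therefore suffices to force each of these two terms, up to a factor $O(\sqrt{\ln T})$, with at most $N$ classes.

For the second term, apply Proposition 5 with
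$$m=\Big\lfloor\min\Big\{\tfrac{N-1}2,\ \sqrt{H/(c\ln T)},\ \sqrt{T/(cK)}\Big\}\Big\rfloor\ge1.$$

For the first term, we use the construction of Auer et al. (2002, proof of Theorem 5.1). It has $N$ arms with independent Bernoulli losses, one uniformly chosen arm having a slightly smaller mean. Over $s\ge N$ rounds, every one-point learner has expected regret $\Omega(\sqrt{Ns})$ against that arm. The same order holds with two points, since a one-point learner can simulate each two-point round using two rounds.

Use $n=\lfloor H/\ln N\rfloor\wedge\lfloor T/N\rfloor\ge1$ contexts. Show each for $\lfloor T/n\rfloor$ rounds, with an independent copy of this construction, and give the leftover rounds zero loss. Let the other $K-N$ actions duplicate the first arm. The class of all maps from these contexts to the $N$ arms has logarithmic size at most $H$. The regret against it is
$$\Omega\big(\sqrt{NTn}\big)=\Omega\Big(T\wedge\sqrt{NTH/\ln N}\Big).\qquad∎$$

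## Appendix C. Proof of Corollary 6

Let $L=\lfloor\kappa^{-1}\log_2T\rfloor$. Restrict the actions to an $r_L$-cover for $\rho_0$, of size $K=O(2^{LD})$. The promised profile, capped at $K$, remains valid on this subset.

Take a minimal $r_L$-cover of $\Pi$ and round its values to the chosen actions. The resulting set $\mathcal F$ is a $2r_L$-cover of $\Pi$. Each of its members is within $2r_L$ of $\Pi$, and $\ln|\mathcal F|=O(2^{Lp})$.

For $l\in[L]$, take a maximal $r_l$-separated subset $\mathcal F_l\subseteq\mathcal F$ for the known supremum metric. Let $f_l$ be a member nearest to $f$. Assumption 1 holds because $\rho\le\rho_0$.

For $l\le L-3$, moving each member of $\mathcal F_l$ by at most $2r_L$ gives an $r_l/2$-separated subset of $\Pi$. Hence $\ln|\mathcal F_l|=O(2^{lp})$. For larger $l$, the same bound follows from $\mathcal F_l\subseteq\mathcal F$. We may thus take $H_l=O(2^{lp})$.

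Theorem 3 and the approximation error $2r_LT$ give, up to the constants in the assumptions,
$$R_T=\tilde O\Big(2^{-L}T+\sqrt T\sum_{l\le L}2^{l((d+p)/2-1)}+\sqrt T\,2^{LD/2}\sum_{l\le L}2^{l(d-1)}\Big).$$
Since $d\ge1$ and $\kappa\ge2$, the last two terms are $O(L\sqrt T\,2^{L(\kappa/2-1)})$. As $2^L=\Theta(T^{1/\kappa})$, the total is $\tilde O(T^{1-1/\kappa})$. ∎
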